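# Near-Optimal Label-Free Randomized Smoothing: A Denoising Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by evaluating it on noisy inputs. We study its limits when the noise is arbitrary and input-dependent but chosen without labels, and the base classifier is then trained without restriction. For any finite set of clean inputs in any metric space, we prove that noise which permits learning also permits denoising. If every binary task of margin $R$ can be fit with confidence $3/4$, then $O(m)$ independent noisy copies locate the input to within $O(mR)$ with probability $3/4$. Here $m$ is at most doubly logarithmic in the number of inputs, and $m=O(\log 2d)$ for every norm on $\mathbb R^d$. Under the Lipschitz certificate, a denoiser at a larger margin therefore matches the radius-to-margin ratio of any such scheme up to $O(m^2)$.

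We give two applications. For every norm, we determine up to $O(\log^2 2d)$ the worst-case fraction of the margin that input-independent noise can certify on average with this certificate, even when tuned to the data. For every finite metric space of aspect ratio $\Phi$, we show that random trees embed the earth mover's distance into $L_1$ optimally up to $O(m^2\log 2\Phi)$. The results are information-theoretic.

## 1. Introduction

Small, deliberately chosen perturbations can change the predictions of accurate classifiers (Szegedy et al., 2014). Randomized smoothing rules out such attacks by averaging a base classifier over noisy versions of its input (Lecuyer et al., 2019; Cohen et al., 2019). The base classifier must cope with the noise, and there are two standard ways to arrange this. One is to retrain it on noisy data. The other, *denoised smoothing*, estimates the clean input and passes the estimate to an unmodified classifier (Salman et al., 2020; Carlini et al., 2023). Retraining seems far less demanding, since it recovers only a label.

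Several works establish limits on smoothing. Blum et al. (2020) bound the amount of additive noise needed for $\ell_p$-robustness. Yang et al. (2020) obtain dimension-dependent limits for $p>2$ by requiring that pairs of distant inputs remain distinguishable. Súkeník et al. (2022) limit Gaussian noise with input-dependent variance. These results do not identify the best scheme for a general threat model.

Anderson et al. (2022) pose that problem directly. They maximize a Lipschitz lower bound on the average certified radius over measure-valued maps, and argue that fixed noise is conservative. Their formulation raises two questions. How well can smoothing perform if the noise is chosen before the labels are known? How much is input dependence worth in an arbitrary norm?

We answer both up to logarithmic factors. The main step, Theorem 1, shows that if retraining succeeds on every well-separated binary task on a finite set, then a few noisy copies suffice to denoise. The classical route from testing to estimation uses a number of copies proportional to the local metric entropy (Le Cam, 1973; Birgé, 1983). We use tests between arbitrary separated sets and pay only the *logarithm* of that entropy, both in the number of copies and in the estimation error. Theorems 2–4 turn this into bounds on optimal smoothing under the Lipschitz certificate.

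The average-radius problem is equivalent to embedding the earth mover's distance into $L_1$. Random trees give such embeddings (Charikar, 2002). Lower bounds are known for particular families, including cubes (Khot & Naor, 2006), planar grids and diamond graphs (Naor & Schechtman, 2007; Gartland & Ostrovskii, 2026), and grids of all dimensions (Gartland et al., 2026). The last work asks whether any technique can improve on trees. We do not settle this question, but Theorem 3 bounds the possible improvement for every finite metric space.

### 1.1. Preliminaries

Let $(\mathcal X,\rho)$ be a metric space, and let $V\subseteq\mathcal X$ be a finite set of at least two clean inputs. Its diameter is $\Delta$, and its aspect ratio $\Phi$ is $\Delta$ divided by the smallest positive distance in $V$. Write $B(x,s)=\{z\in V:\rho(x,z)\le s\}$.

Let $n$ be any number such that, for all $x\in V$ and $R>0$, a subset of $B(x,2R)$ with pairwise distances greater than $R$ has at most $n$ points. Define
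$$m=\lceil\log_2\log_2(4n)\rceil .$$
One may always take $n=|V|$. In a $d$-dimensional normed space, comparing volumes allows $n=5^d$.

The probability measures on a measurable space $Z$ are denoted by $\mathcal P(Z)$. For a signed measure $\eta$, write $\langle h,\eta\rangle=\int h\,d\eta$ and $\|\eta\|_{\rm TV}=\sup_{|h|\le1}\langle h,\eta\rangle$. Lipschitz constants of measure-valued maps refer to this norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

We use the following minimax theorem: for every nonempty convex $\mathcal C\subseteq\mathbb R^k$,
$$\sup_{c\in\mathcal C}\min_i c_i=\min_{w\in\mathcal P(\{1,\dots,k\})}\ \sup_{c\in\mathcal C}\sum_i w_ic_i. \tag{1}$$

The appendices contain the proofs.

## 2. Problem Formulation

### 2.1. Generalized Smoothing

A *scheme* is a map $\mu\colon\mathcal X\to\mathcal P(Z)$, where $\mu(x)$ is the law of the noisy version of $x$. A base classifier is a measurable map $g$ from $Z$ to a probability simplex, and its smoothing is $g^\mu(x)=\langle g,\mu(x)\rangle$.

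If $\mu$ is $K$-Lipschitz, then each $g_y^\mu$ is $K/2$-Lipschitz. The label $y$ is therefore predicted at every point whose distance from $x$ is less than
$$c^\mu(x,y)=\frac{2g^\mu_y(x)-1}{K}. \tag{2}$$
We call (2) the *Lipschitz certificate*. It is the linear surrogate of Anderson et al. (2022), and like theirs it can be negative. We place the Lipschitz condition on the law of the noisy input, so $g$ needs no regularity.

For binary labels $y\in\{-1,1\}$, we identify $g$ with $h=g_1-g_{-1}\colon Z\to[-1,1]$. Then $c^\mu(x,y)=y\,h^\mu(x)/K$.

### 2.2. Label-Free and Denoised Smoothing

A *task of margin $R$* is a pair $S_1,S_{-1}\subseteq V$ such that every point of $S_1$ is more than $R$ from every point of $S_{-1}$. A label-free scheme must serve all such tasks, although the base classifier may change.

**Definition 1.** A scheme $\mu$ has *advantage* $\gamma\in(0,1]$ *at margin* $R$ if every task of margin $R$ admits a measurable $h\colon Z\to[-1,1]$ with $y\,h^\mu(x)\ge\gamma$ for both labels $y$ and all $x\in S_y$. If $\mu$ is $K$-Lipschitz, its *loss* is $\alpha=KR/\gamma$.

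A scheme with loss $\alpha$ certifies radius $R/\alpha$ on every such task. Confidence $3/4$ corresponds to $\gamma=1/2$.

**Definition 2.** A *denoiser of radius* $R'$ is a scheme $\kappa\colon\mathcal X\to\mathcal P(V)$ with $\kappa(x)(B(x,R'))\ge3/4$ for all $x\in V$. Its *denoising loss* is $\beta=R'\operatorname{Lip}(\kappa)$.

A denoiser needs no retraining. If a hard classifier with any number of classes is constant on $B(x,R')$, where $x\in V$, then smoothing it by $\kappa$ certifies radius $R'/(2\beta)$ at $x$. In particular, $\kappa$ has advantage $1/2$ and loss $4\beta$ at margin $2R'$. We seek a converse.

## 3. From Learning to Denoising

This section uses only the following assumption, which involves no continuity of $\mu$.

**Assumption 1.** The scheme $\mu$ has advantage $\gamma$ at margin $R$.

Put $t=\lceil14/\gamma\rceil$ and $\ell=60/\gamma^3$. A *batch* at $x$ consists of $t$ independent draws from $\mu(x)$. We first pass from two classes to many by giving the classes random signs. Random signs also underlie the grid lower bound of Gartland et al. (2026).

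**Lemma 1.** *Let $C_1,\dots,C_k\subseteq V$ be nonempty and pairwise more than $R$ apart. Under Assumption 1, some randomized decoder maps a batch to a list of at most $\ell$ indices so that, for every $i$ and every $x\in C_i$, the list computed from a batch at $x$ contains $i$ with probability at least $0.99$.*

Lemma 1 does not yet give a denoiser. In high dimensions, separated clusters of small diameter may cover an exponentially small fraction of the inputs. We therefore draw the clusters at random, decode the *same* batch against every possible draw, and average the answers. The clusters come from the ball-carving procedure of Calinescu et al. (2005), and the volume ratio below is as in Mendel & Naor (2007).

**Lemma 2.** *Under Assumption 1, for every $q\in\mathcal P(V)$ and $u\ge0$ there is a map from batches $\mathbf Y$ to measures $T_u(q,\mathbf Y)\in\mathcal P(V)$ with the following property. If $x\in V$, $q(B(x,u))>0$, and $\mathbf Y$ is a batch at $x$, then with probability at least $0.98$,*
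$$T_u(q,\mathbf Y)(B(x,u))\ge\frac1{2\ell}\cdot\frac{q(B(x,u))}{q(B(x,u+R))}. \tag{3}$$

Regard $q$ as a belief about the unknown input $x$. The volume ratios in (3) at $u=s$ and $u=s+R$ have product at least $q(B(x,s))$, so one of them is at least $\sqrt{q(B(x,s))}$. One batch thus replaces the mass near $x$ by roughly its square root, while the radius grows by $R$. Starting from mass $1/n$, only $O(\log\log n)$ rounds are needed. Doubly logarithmic bounds arise in a similar way in the region-growing arguments of Seymour (1995) and Indyk (2001).

**Proposition 1.** *Under Assumption 1, one can compute from $2m+1$ independent batches at an unknown $x\in V$ a measure $q\in\mathcal P(V)$ such that, with probability at least $0.93$,*
$$q(B(x,3mR))\ge\theta:=(6\ell)^{-50}.$$

The bound $\theta$ depends only on $\gamma$. Sampling candidates from $q$ and testing each one gives the main result.

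**Theorem 1.** *Under Assumption 1, there is a randomized estimator $\hat x\in V$ that uses*
$$O\!\left(\frac m\gamma+\frac{\log(2/\gamma)}{\gamma^2}\right)$$
*independent draws from $\mu(x)$ and satisfies $\Pr[\rho(\hat x,x)\le4mR]\ge3/4$ for every $x\in V$.*

**Corollary 1.** *If $\mu$ is $K$-Lipschitz and has advantage $1/2$ at margin $R$, then there is an $O(mK)$-Lipschitz denoiser of radius $4mR$. Its denoising loss is $O(m^2)$ times the loss of $\mu$.*

This denoiser sees $x$ only through draws from $\mu(x)$, so other certificates that compose also transfer. For example, the mean of $k$ Gaussian draws of variance $s^2$ is a sufficient statistic and has variance $s^2/k$. If retraining has advantage $1/2$ at variance $s^2$, then one draw at a variance $O(m)$ times smaller can be denoised to radius $4mR$.

## 4. Bounds on Optimal Smoothing

### 4.1. Schemes with Low Confidence

The certificate (2) can be large even when $\gamma$ and $K$ are both tiny. Theorem 1 is wasteful in this regime, because it uses $\gamma^{-2}$ draws. We first remove the part of the noise that all inputs share.

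**Lemma 3.** *If $\mu$ is $K$-Lipschitz and has advantage $\gamma$ at margin $R<\Delta$, then some $(4/\Delta)$-Lipschitz scheme has advantage $\gamma/(2K\Delta)$ at margin $R$.*

We then replace the final tests of Theorem 1 by the exponential mechanism of McSherry & Talwar (2007), which uses the input in a Lipschitz manner.

**Theorem 2.** *If some scheme has loss $\alpha$ at margin $R<\Delta$, then there is a denoiser of radius $4mR$ with denoising loss*
$$O\big(m^2\alpha+\log(2\Delta/R)\big).$$

### 4.2. The Average Certified Radius

In this subsection, let $\mathcal X=V$. Consider two equally likely classes with input distributions $P,Q\in\mathcal P(V)$, and assume no margin. Write $P\mu=\sum_xP(x)\mu(x)$, and let $W_1$ be the earth mover's distance for $\rho$.

**Proposition 2.** *For a fixed $K$-Lipschitz scheme, the largest average certificate over base classifiers is $\|P\mu-Q\mu\|_{\rm TV}/(2K)$. The largest over all schemes is $W_1(P,Q)/2$. The factor lost by the best label-free scheme,*
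$$D(V)=\inf_\mu\ \sup_{P\ne Q}\ \frac{\operatorname{Lip}(\mu)\,W_1(P,Q)}{\|P\mu-Q\mu\|_{\rm TV}},$$
*equals the least distortion of an affine embedding of $(\mathcal P(V),W_1)$ into $L_1$.*

Here the infimum is over nonconstant schemes. Allowing nonlinear embeddings does not change the least distortion (Naor & Schechtman, 2007; Gartland et al., 2026, Theorem 5.1).

We compare $D(V)$ with two quantities going back to Bartal (1996).

- The *separation modulus* $\mathrm{SEP}(V)$ is the least $s$ such that, for every $r>0$, some random partition of $V$ into sets of diameter at most $r$ separates each pair $x,x'$ with probability at most $s\rho(x,x')/r$.
- The *tree distortion* $\mathrm{TREE}(V)$ is the least $s$ such that some random tree metric $\rho_T$ on $V$ satisfies $\rho_T\ge\rho$ always and $E\rho_T\le s\rho$.

It is known that $D(V)\le\mathrm{TREE}(V)$ (Charikar, 2002; see Gartland & Ostrovskii, 2026).

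**Theorem 3.** *For every finite metric space $V$,*
$$\mathrm{SEP}(V)=O\big(m^2D(V)\big)\qquad\text{and}\qquad \mathrm{TREE}(V)=O\big(m^2\log(2\Phi)\,D(V)\big).$$

Suppose that inputs are $b$-bit strings and the threat metric has aspect ratio polynomial in $b$. This covers the Hamming and edit distances, and every $\ell_p$-distance on images of fixed color depth. Theorem 3 shows that smoothing built from random trees is then optimal among label-free schemes up to $O(\log^3b)$, whereas $D(V)$ itself can be of order $b$.

The theorem also turns every obstruction to partitioning into an obstruction to embedding. For instance, let $V$ be a connected graph of girth $k$ and average degree at least $3$. Sets of diameter at most $k/4$ induce forests, so a partition into such sets cuts at least a third of the edges. Hence $\mathrm{SEP}(V)\ge k/12$ and $D(V)=\Omega(k/m^2)$.

### 4.3. The Value of Input Dependence

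Now let $\mathcal X=\mathbb R^d$ with an arbitrary norm. An *input-independent* scheme outputs $x+\epsilon$, where $\epsilon$ has a fixed law $\phi$. Write $\operatorname{Lip}(\phi)$ for the Lipschitz constant of this scheme, and define
$$\sigma=\inf\{\operatorname{Lip}(\phi):\phi\text{ is a probability measure on the unit ball}\}.$$
This quantity is closely related to the separation modulus of the norm, which is studied by Naor (2021). A standard variance argument, recalled in Appendix B, gives $\sqrt{d/3}\le\sigma\le d$.

**Theorem 4.** *Fix a norm on $\mathbb R^d$ and $R>0$.*

1. *On every finite binary task of margin $R$, some input-dependent scheme has certificate at least $R/2$ at every point, and some input-independent scheme has certificate at least $R/(4\sigma)$ at every point.*
2. *There is a distribution $\mathcal D$ on a finite binary task of margin $R$ such that every Lipschitz input-independent scheme $\mu$, with every base classifier, satisfies*
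$$E_{(x,y)\sim\mathcal D}\,c^\mu(x,y)\le O\!\left(\frac{R\log^2(2d)}{\sigma}\right).$$

The noise in the second part may be biased, unbounded, and optimized with full knowledge of $\mathcal D$. In the worst case, these freedoms together with retraining gain only $O(\log^22d)$ over noise that never leaves a ball of radius $R/2$. Using the labels to vary the noise with the input gains a factor $\Omega(\sigma/\log^22d)$ on $\mathcal D$.

## 5. Example

Theorem 1 fails if only one draw is allowed. Let $V=\{0,1\}^d$ with the Hamming metric, and let $R=4\sqrt d$. The scheme outputs $x$ together with nine independent uniform points, in random order.

By the bounded differences inequality, one class of any task of margin $R$ has uniform measure at most $e^{-R^2/(2d)}=e^{-8}$. Predict this class exactly when one of the ten points belongs to it. The error probability is at most $9e^{-8}<0.01$ at every point of the task, so retraining always succeeds.

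On the other hand, a uniform $x$ is equally likely to be any of the ten points. With probability tending to one, these points are pairwise more than $2d/5$ apart. Any estimator based on one draw then lands within $d/5$ of $x$ with probability at most $1/10+o(1)$. One draw therefore forces an error of order $R\sqrt d$, while Theorem 1 guarantees $O(R\log d)$ from $O(\log d)$ draws.

## 6. Conclusions and Future Work

We have shown that, on any finite set of inputs, a scheme supporting all separated binary tasks can be converted into a denoiser. At constant confidence, the number of draws and the growth in radius are logarithmic in the local metric entropy. This bounds the optimal label-free Lipschitz certificate for arbitrary metrics and quantifies the worst-case value of input dependence for arbitrary norms.

Three questions remain. First, we do not know whether $m$ can be replaced by a constant. Second, our decoders use minimax arguments and averages over all clusterings, and we do not provide efficient algorithms. Third, Theorems 2–4 concern the certificate (2). They do not bound Neyman–Pearson certificates, which can be larger.

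## References

Anderson, B. G., Pfrommer, S., and Sojoudi, S. Towards optimal randomized smoothing: A semi-infinite linear programming approach. *ICML Workshop on Formal Verification of Machine Learning*, 2022.

Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

Carlini, N., Tramèr, F., Dvijotham, K., Rice, L., Sun, M., and Kolter, J. Z. (Certified!!) Adversarial robustness for free! *ICLR*, 2023.

Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

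Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Gartland, C. and Ostrovskii, M. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

Gartland, C., Ostrovskii, M., Rabani, Y., and Young, R. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

Indyk, P. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. Syst. Sci.*, 2001.

Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

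McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Mendel, M. and Naor, A. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

Naor, A. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

Naor, A. and Schechtman, G. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

Salman, H., Sun, M., Yang, G., Kapoor, A., and Kolter, J. Z. Denoised smoothing: A provable defense for pretrained classifiers. *NeurIPS*, 2020.

Seymour, P. D. Packing directed circuits fractionally. *Combinatorica*, 1995.

Súkeník, P., Kuvshinov, A., and Günnemann, S. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., and Fergus, R. Intriguing properties of neural networks. *ICLR*, 2014.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

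## A. Supplementary Materials for Section 3 (From Learning to Denoising)

**Proof of Lemma 1.** Fix a distribution $\pi$ on $\bigcup_iC_i$. Let $X\sim\pi$, let $I$ be the index of its cluster, and let $Y\sim\mu(X)$. Write $p_i(Y)=\Pr[I=i\mid Y]$.

For $\varepsilon\in\{-1,1\}^k$, giving $C_i$ the label $\varepsilon_i$ defines a task of margin $R$. If $h_\varepsilon$ is its base classifier, then
$$\gamma\le E[\varepsilon_Ih_\varepsilon(Y)]\le E\Big|\sum_i\varepsilon_ip_i(Y)\Big|.$$
Averaging over uniform signs and applying Cauchy–Schwarz gives $\gamma\le E\|p(Y)\|_2$.

Let $A(Y)=\{i:p_i(Y)\ge\gamma^2/4\}$, which has at most $4/\gamma^2$ elements. Since $\sum_{i\notin A(Y)}p_i(Y)^2\le\gamma^2/4$,
$$\|p(Y)\|_2\le\sum_{i\in A(Y)}p_i(Y)+\frac\gamma2 .$$
Taking expectations yields $\Pr[I\in A(Y)]\ge\gamma/2$.

This holds for every $\pi$. Apply (1) to the convex hull of the vectors of success probabilities, indexed by $x$, of decoders that use one draw and return at most $4/\gamma^2$ indices. We obtain one randomized decoder that succeeds with probability at least $\gamma/3$ at every $x\in\bigcup_iC_i$.

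Run it independently on the $t$ draws and take the union of the lists. The union has size at most $4t/\gamma^2\le\ell$. It misses the correct index with probability at most $(1-\gamma/3)^t\le e^{-14/3}<0.01$. □

**Proof of Lemma 2.** There are finitely many families of nonempty subsets of $V$ that are pairwise more than $R$ apart. Fix a decoder from Lemma 1 for each.

Independently of $\mathbf Y$, take an i.i.d. sequence from $q$, and let $z_1,z_2,\dots$ list the support of $q$ in order of first appearance. Define
$$C_i=B(z_i,u)\setminus\bigcup_{j<i}B(z_j,u+R).$$
If $v\in C_i$, $v'\in C_j$ and $j<i$, then $\rho(v,v')\ge\rho(v,z_j)-\rho(v',z_j)>R$. We may therefore apply the decoder for the nonempty $C_i$ to $\mathbf Y$. Choose a uniform index $i$ from its list and output $z_i$. If the list is empty, output a fixed point of $V$.

Let $T_u(q,\mathbf Y)$ be the law of this output for fixed $\mathbf Y$. It is a finite average over orderings whose probabilities are Borel functions of $q$, so it is jointly measurable in $(q,\mathbf Y)$.

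Let $\mathcal E$ be the event that $x\in\bigcup_iC_i$. It occurs exactly when the first $z_i$ in $B(x,u+R)$ lies in $B(x,u)$. Hence
$$\Pr[\mathcal E]=\frac{q(B(x,u))}{q(B(x,u+R))}.$$

Let $e(\mathbf Y)$ be the probability, given $\mathbf Y$ and $\mathcal E$, that the list misses the cluster of $x$. The ordering is independent of $\mathbf Y$, so Lemma 1 gives $E\,e(\mathbf Y)\le0.01$. By Markov's inequality, $e(\mathbf Y)\le1/2$ with probability at least $0.98$. The center of a cluster containing $x$ lies in $B(x,u)$, and so
$$T_u(q,\mathbf Y)(B(x,u))\ge\Pr[\mathcal E]\,\frac{1-e(\mathbf Y)}{\ell}.$$
This proves (3). □

**Proof of Proposition 1.** Let $N\subseteq V$ be a maximal set with pairwise distances greater than $R$, and let $\nu$ be uniform on $N$. Denote the batches by $\mathbf Y_0,\dots,\mathbf Y_{2m}$. Set $q_0=T_R(\nu,\mathbf Y_0)$ and, for $1\le j\le2m$,
$$q_j=\tfrac13\Big(q_{j-1}+T_{jR}(q_{j-1},\mathbf Y_j)+T_{(j+1)R}(q_{j-1},\mathbf Y_j)\Big).$$
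We output $q_{2m}$.

For the analysis, fix $x\in V$ and define
$$H_j=-\ln q_j\big(B(x,(j+1)R)\big).$$
The ball $B(x,R)$ contains a point of $N$, and $B(x,2R)$ contains at most $n$ of them. By Lemma 2, the event $\mathcal G=\{H_0\le\ln(2\ell n)\}$ has probability at least $0.98$.

Now let $j\ge1$ and condition on earlier batches for which $\mathcal G$ holds. The first term in the definition of $q_j$ always gives
$$H_j\le H_{j-1}+\ln3.$$
In particular, every $H_j$ is finite. Moreover,
$$\frac{q_{j-1}(B(x,jR))}{q_{j-1}(B(x,(j+1)R))}\cdot\frac{q_{j-1}(B(x,(j+1)R))}{q_{j-1}(B(x,(j+2)R))}\ge e^{-H_{j-1}}.$$
One of the two factors is thus at least $e^{-H_{j-1}/2}$. Which one is determined by $x$ and the earlier batches, so Lemma 2 applies to it with the fresh batch $\mathbf Y_j$. In either case, the ball on the left of (3) is contained in $B(x,(j+1)R)$. With conditional probability at least $0.98$, we obtain
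$$H_j\le\tfrac12H_{j-1}+\ln(6\ell).$$

Combining the two bounds gives
$$E[H_j\mid\mathbf Y_0,\dots,\mathbf Y_{j-1}]\le0.51\,H_{j-1}+\ln(6\ell).$$
Since $0.51^{2m}\le\min\{0.27,\,1/\log_2(4n)\}$ and $6\ell\ge360$, iteration yields
$$E[H_{2m}\mid\mathcal G]\le0.51^{2m}\ln(2\ell n)+\frac{\ln(6\ell)}{0.49}\le2.5\ln(6\ell).$$
By Markov's inequality, $H_{2m}\le50\ln(6\ell)$ with probability at least $0.98\cdot0.95>0.93$. Finally, $(2m+1)R\le3mR$. □

**Proof of Theorem 1.** Compute $q$ as in Proposition 1, and sample $k=\lceil4/\theta\rceil$ independent candidates from it. With probability at least $0.93-e^{-4}>0.9$, some candidate lies in $B(x,3mR)$.

For each candidate $z$, the sets $S_1=B(z,3mR)$ and $S_{-1}=V\setminus B(z,4mR)$ form a task of margin $R$. Let $h_z$ be its base classifier. Take $s=\lceil2\gamma^{-2}\ln(10k)\rceil$ fresh draws from $\mu(x)$, shared by all candidates. Accept $z$ if the average of $h_z$ over these draws is positive. Output any accepted candidate, or an arbitrary point if there is none.

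If $x$ belongs to either class of the task for $z$, Hoeffding's inequality shows that the test errs with probability at most $e^{-s\gamma^2/2}\le1/(10k)$. With probability at least $0.8$, therefore, some candidate is accepted and every accepted candidate lies in $B(x,4mR)$.

The total number of draws is $(2m+1)t+s$, and $\ln(10k)=O(\log(2/\gamma))$. □

**Proof of Corollary 1.** For $x\in\mathcal X$, let $\kappa(x)$ be the law of the estimator in Theorem 1, which uses $k=O(m)$ draws. Post-processing does not increase total variation, so
$$\|\kappa(x)-\kappa(x')\|_{\rm TV}\le\|\mu(x)^{\otimes k}-\mu(x')^{\otimes k}\|_{\rm TV}\le kK\rho(x,x').$$
The denoising loss is at most $4mRkK$, and the loss of $\mu$ is $2KR$. □

## B. Supplementary Materials for Section 4 (Bounds on Optimal Smoothing)

**Proof of Lemma 3.** Fix $x_0\in V$. For $x\in\mathcal X$, put
$$\eta_x=\mu(x)-\mu(x_0),\qquad\xi_x=\frac{\eta_x}{\max\{K\Delta,\|\eta_x\|_{\rm TV}\}}.$$
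On $V$, the denominator equals $K\Delta$. Radial retraction onto a ball is $2$-Lipschitz in any normed space, so $x\mapsto\xi_x$ is $(2/\Delta)$-Lipschitz.

Define $\mu'(x)$ on two copies of $Z$ and one extra point. Place the positive part of $\xi_x$ on the first copy, its negative part on the second, and mass $1-\|\xi_x\|_{\rm TV}$ on the extra point. Then
$$\|\mu'(x)-\mu'(x')\|_{\rm TV}\le2\|\xi_x-\xi_{x'}\|_{\rm TV}\le\frac4\Delta\rho(x,x').$$

Consider a task with both classes nonempty, which exists because $R<\Delta$, and let $h$ be its base classifier. The $K$-Lipschitz function $h^\mu$ takes both signs on $V$, so $b=h^\mu(x_0)/(K\Delta)$ lies in $[-1,1]$. Let $h'$ equal $(b+h)/2$ on the first copy, $(b-h)/2$ on the second, and $b/2$ on the extra point. Then $|h'|\le1$, and for $x\in V$,
$$\langle h',\mu'(x)\rangle=\frac{b+\langle h,\xi_x\rangle}2=\frac{h^\mu(x)}{2K\Delta}.$$
This gives the claimed advantage, which in particular is at most $1$. Tasks with an empty class are solved by a constant classifier. □

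**Proof of Theorem 2.** By Lemma 3, we may take a $(4/\Delta)$-Lipschitz scheme $\mu$ with advantage $\gamma=R/(2\alpha\Delta)$. Let $\theta$ be as in Proposition 1, and put $a=\ln(10/\theta)/(mR)$.

On input $x\in\mathcal X$, draw $2m+1$ batches at $x$ and compute $q$ by the procedure of Proposition 1. Then output $z\in V$ with probability proportional to $q(z)e^{-a\rho(x,z)}$. Let $\kappa(x)$ be the law of the output.

Suppose that $x\in V$ and $q(B(x,3mR))\ge\theta$. The conditional probability of an output outside $B(x,4mR)$ is at most
$$\frac{e^{-4amR}}{\theta e^{-3amR}}=\frac1{10}.$$
Since $0.93\cdot0.9>3/4$, the scheme $\kappa$ is a denoiser of radius $4mR$.

The joint law of the batches is Lipschitz in $x$ with constant $4(2m+1)t/\Delta=O(m\alpha/R)$. For fixed $q$, the output probabilities at $x$ and $x'$ have ratio at least $e^{-2a\rho(x,x')}$. These two laws therefore differ by at most $4a\rho(x,x')$ in total variation norm. Adding the two contributions,
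$$4mR\operatorname{Lip}(\kappa)=O\big(m^2\alpha+\log(2/\gamma)\big).$$
To finish, note that $\ln(2/\gamma)=\ln(4\alpha\Delta/R)\le\alpha+\ln(4\Delta/R)$. □

**Proof of Proposition 2.** The average certificate equals $\langle h,P\mu-Q\mu\rangle/(2K)$. Maximizing over $|h|\le1$ gives the first claim.

The function $h^\mu/K$ is $1$-Lipschitz, so Kantorovich duality bounds the average by $W_1(P,Q)/2$. To attain this bound, take an optimal $1$-Lipschitz potential $f$ and a small $K>0$. Output $1$ with probability $(1+Kf(x))/2$ and $-1$ otherwise, and let $h$ be the identity.

Every scheme defines an affine map $P\mapsto P\mu$ into $L_1(\sum_x\mu(x))$. Its Lipschitz constant for $W_1$ is $\operatorname{Lip}(\mu)$, so its distortion is the supremum in the definition of $D(V)$.

Conversely, let $F$ be an affine embedding into $L_1$. On two copies of the underlying measure space, let $\eta_x$ be the signed measure with densities $F(\delta_x)$ and $-F(\delta_x)$. It has total mass zero. Let $\lambda$ be the probability measure proportional to $\sum_x|\eta_x|$. For small $\varepsilon>0$, the measures $\mu(x)=\lambda+\varepsilon\eta_x$ form a scheme with the same distortion as $F$. □

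The last two proofs use the following truncation.

**Lemma 4.** *Let $\kappa$ be a denoiser of radius $R'$ with denoising loss $\beta$. There are functions $\omega_x\colon V\to[0,1]$, indexed by $x\in\mathcal X$, such that:*

1. *$\omega_x(z)=0$ whenever $\rho(x,z)\ge2R'$;*
2. *$\|\omega_x\|_1\le1$ for all $x$, and $\|\omega_x\|_1\ge3/4$ for $x\in V$;*
3. *$\|\omega_x-\omega_{x'}\|_1\le(\beta+1)\rho(x,x')/R'$.*

**Proof.** Set $\omega_x(z)=\kappa(x)(\{z\})\,\psi(\rho(x,z)/R')$, where $\psi(s)=\min\{1,\max\{2-s,0\}\}$. The function $\psi$ is $1$-Lipschitz, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. All three properties follow. □

**Proof of Theorem 3.** Write $D=D(V)\ge1$. Choose a scheme with $K=\operatorname{Lip}(\mu)>0$ and $\|P\mu-Q\mu\|_{\rm TV}\ge KW_1(P,Q)/(2D)$ for all $P,Q$.

*Step 1: the loss at every margin.* Fix a task of margin $R$ with both classes nonempty. Apply (1) to the vectors
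$$\big(h^\mu(x)-h^\mu(x')\big)_{(x,x')\in S_1\times S_{-1}},\qquad|h|\le1.$$
A distribution on these pairs has marginals $P,Q$ with $W_1(P,Q)\ge R$, so the right side of (1) is at least $KR/(2D)$. Some $h$ therefore satisfies
$$\min_{S_1}h^\mu-\max_{S_{-1}}h^\mu\ge\frac{KR}{4D}.$$
Subtract the midpoint of these two values from $h$ and divide by $2$. The result takes values in $[-1,1]$ and has advantage $KR/(16D)$. Thus $\mu$ has loss $16D$ at every margin smaller than $\Delta$.

*Step 2: halving the diameter.* Let $U\subseteq V$ have diameter $r>0$. Apply Theorem 2 on $U$, with the same $m$ and with $R=r/(32m)$. This gives a denoiser on $U$ of radius $R'=r/8$ and denoising loss $O(m^2D+\log(64m))=O(m^2D)$. Let $\omega$ be its truncation from Lemma 4.

We round $\omega$ as in Kleinberg & Tardos (2002). Take i.i.d. uniform pairs $(z_i,s_i)\in U\times[0,1]$, and assign $x\in U$ to the first $i$ with $s_i<\omega_x(z_i)$. Each resulting cell has diameter at most $4R'=r/2$. Two points $x,x'$ are separated with probability
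$$\frac{\|\omega_x-\omega_{x'}\|_1}{\|\max\{\omega_x,\omega_{x'}\}\|_1}\le O(m^2D)\,\frac{\rho(x,x')}r.$$

*Step 3: iteration.* We follow Bartal (1996). Put $\Delta_j=2^{-j}\Delta$, and start from the partition $\Pi_0=\{V\}$. Obtain $\Pi_{j+1}$ by applying Step 2 to each cell of $\Pi_j$ whose diameter exceeds $\Delta_{j+1}$.

The cells of $\Pi_j$ have diameter at most $\Delta_j$. A pair $x,x'$ is first separated in $\Pi_{j+1}$ with probability at most $O(m^2D)\rho(x,x')/\Delta_j$. Given $r>0$, use the first $\Pi_j$ with $\Delta_j\le r$. Summing a geometric series bounds its separation probability by $O(m^2D)\rho(x,x')/r$. This proves the first claim.

After $O(\log2\Phi)$ levels, all cells are singletons. Form a tree by joining each cell of $\Pi_j$ to its subcells in $\Pi_{j+1}$ with edges of length $\Delta_j/2$. A pair first separated in $\Pi_{j+1}$ satisfies
$$\rho(x,x')\le\Delta_j\le\rho_T(x,x')\le2\Delta_j.$$
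Each level thus contributes $O(m^2D)\rho(x,x')$ to $E\rho_T(x,x')$, which proves the second claim. □

**Bounds on $\sigma$.** For $\|v\|\le2$, the intersection of the unit ball with its translate by $v$ contains a ball of radius $1-\|v\|/2$. The uniform measure on the unit ball is therefore $d$-Lipschitz, so $\sigma\le d$.

The lower bound is a variance argument in the spirit of Blum et al. (2020). By John's theorem, we may choose coordinates in which the unit ball lies in the Euclidean unit ball and $\sum_ia_iv_iv_i^\top=I_d$. Here $a_i>0$, $\sum_ia_i=d$, and $\|v_i\|=\|v_i\|_2=1$.

Let $\epsilon\sim\phi$ lie in the unit ball, with $\operatorname{Lip}(\phi)=K$. Shifting half-spaces along $v_i$ shows that $v_i^\top\epsilon$ has density at most $K/2$. Hence $E(v_i^\top\epsilon)^2\ge1/(3K^2)$. Summing with weights $a_i$ gives $1\ge E\|\epsilon\|_2^2\ge d/(3K^2)$. □

**Proof of Theorem 4.** For the first part, assume that both classes are nonempty, since otherwise a constant classifier suffices. Output $1$ with probability $\max\{0,1-\operatorname{dist}(x,S_1)/R\}$ and $-1$ otherwise. This scheme is $(2/R)$-Lipschitz and always returns the correct label on the task, so its certificate is $R/2$.

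By the definition of $\sigma$, there is also a noise on the ball of radius $R/2$ that is $(4\sigma/R)$-Lipschitz. The nearest-neighbor classifier is always correct under this noise, which gives certificate $R/(4\sigma)$.

For the second part, rescale so that $R=1$, and take $n=5^d$, so that $m=\Theta(\log2d)$. Let $V$ be a finite $\delta$-dense subset of the ball of radius $dm$. Here $\delta=c_0/(dm)$ for a sufficiently small universal constant $c_0$.

*Step 1: every scheme on $\mathbb R^d$ has loss $\Omega(\sigma/m^2)$ at margin $1$ for this $V$.* Suppose that a scheme has loss $\alpha$. Since $\sigma\le d$, we may assume that $\alpha\le d$. The set $V$ contains two points at distance in $(1,2]$. The task formed by them gives $2\gamma\le2K$, so $\alpha\ge1$.

Theorem 2 gives a denoiser of radius $R'=4m$ with denoising loss $O(m^2\alpha)$. Its truncation $\omega$ from Lemma 4 is $L$-Lipschitz with $L=O(m\alpha)=O(md)$. For small $c_0$, we have $L\delta\le1/4$. Hence $\|\omega_x\|_1\ge1/2$ throughout the ball of radius $dm$.

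We now average over translations, as in the Hunt–Stein argument. Let $u$ be the uniform density on that ball. The bound above for uniform measures gives $\|u(\cdot+v)-u\|_1\le\|v\|/m$. Define
$$\varphi(\epsilon)=\sum_{z\in V}u(z-\epsilon)\,\omega_{z-\epsilon}(z).$$
This function is nonnegative, vanishes outside the ball of radius $8m$, and has integral $\int u(x)\|\omega_x\|_1\,dx\ge1/2$. Substituting $x=z-\epsilon$ in each term gives
$$\|\varphi(\cdot-v)-\varphi\|_1\le\int\|u(x+v)\omega_{x+v}-u(x)\omega_x\|_1\,dx\le\Big(\frac1m+L\Big)\|v\|.$$
Normalize $\varphi$ and scale it to the unit ball. We obtain $\sigma\le16m(1/m+L)=O(m^2\alpha)$, as claimed.

*Step 2: one distribution for all noises.* There are finitely many tasks $\tau$ of margin $1$ on $V$ with both classes nonempty. Translate each by a vector $b_\tau$, with the translates so far apart that their union $\mathcal S$ is again a task of margin $1$.

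Each Lipschitz input-independent scheme, together with a base classifier, gives a vector of certificates indexed by $\mathcal S$. Let $\mathcal C$ be the convex hull of these vectors. Consider $c=\sum_jw_jc_j\in\mathcal C$ with smallest coordinate $r>0$, where $c_j$ comes from a $K_j$-Lipschitz noise $\phi_j$ and a classifier $h_j$.

Put $s=\sum_jw_j/K_j$. Define a scheme $\mu$ that picks $j$ with probability $w_j/(sK_j)$ and outputs $(j,x+\epsilon)$, where $\epsilon\sim\phi_j$. This scheme is $(1/s)$-Lipschitz. For the task $\tau$, use the classifier $h(j,z)=h_j(z+b_\tau)$. At each labeled point $(x,y)$ of $\tau$,
$$y\,h^\mu(x)=\frac{c(x+b_\tau)}s\ge\frac rs.$$
Thus $\mu$ has loss $1/r$ at margin $1$ on $V$, and Step 1 gives $r=O(m^2/\sigma)$.

The left side of (1) for $\mathcal C$ is therefore $O(m^2/\sigma)$. A minimizing distribution on the right side of (1) is the required $\mathcal D$. □
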